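# LOCAL SIGNAL DETECTION BY A WEIGHTED SUM OF FOURTH POWERS

Claude

*Autonomous unpublished manuscript*

*Abramovich and Heller (2005) studied the minimax rate for detecting a Besov-smooth signal in white noise on an interval whose length $\Delta$ tends to zero. We give a short, nonasymptotic proof of their rate theorem that uses no earlier result on testing. One statistic, a weighted sum of fourth powers of the empirical wavelet coefficients, covers every Besov index $p$ and both the parametric and the nonparametric regime. Chebyshev's inequality bounds both of its errors. For $p\le2$ we obtain the published rate. For $p>2$ we show that the published formula is the rate for a renormalized ball, and we correct its power of $\Delta$ for the usual ball. The same statistics also attain the adaptive rate.*

*Key words: Besov spaces, fourth moments, local signal detection, minimax testing, wavelets.*

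*2020 Mathematics Subject Classification: primary 62G10, secondary 62G20.*

## 1. Introduction

Suppose that we observe

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$

where $W$ is a standard Wiener process, and must decide whether $f$ vanishes on a given interval $\Omega$ of length $\Delta$. Under the alternative, $f$ lies in a ball of the Besov space $B^s_{p,q}(\Omega)$ and its average power $\gamma(f)=\Delta^{-1}\int_\Omega f^2$ is at least $\gamma$. The question is how small $\gamma$ can be if both error probabilities are to stay below prescribed values.

For $\Delta=1$ the problem goes back to Ingster [9] and Ermakov [7]. Sums of squares give optimal tests when $p\ge2$. The case $p<2$ is harder, because a few large coefficients on fine resolution levels may carry most of the energy. Lepski & Spokoiny [13] solved it using pointwise adaptive estimation, and Spokoiny [14] used wavelet thresholding with level-dependent thresholds. Baraud [3] and Laurent *et al.* [12] gave nonasymptotic bounds for $\ell_p$-bodies by combining a $\chi^2$-test with coordinatewise tests, at the cost of a logarithmic factor. A recent approach to general sets of alternatives, by Abdalla *et al.* [1], counts exceedances over a family of thresholds.

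Abramovich & Heller [2] let $\Delta\to0$. Put

$$p'=\min(p,2),\qquad s'=s-\frac1{p'}+\frac12,\qquad s''=s-\frac1{2p'}+\frac14 .$$

Their main result, Theorem 2.1 in [2], states that for $\varepsilon\Delta^{-1/2}\to0$ the minimax rate is

$$\gamma(\varepsilon,\Delta)=\begin{cases}\varepsilon^{8s''/(4s''+1)}\Delta^{-(2s+1)/(4s''+1)}&\text{if }\varepsilon\Delta^{-s'}\to0,\\ \varepsilon^2\Delta^{-1}&\text{if }\varepsilon\Delta^{-s'}\text{ stays away from }0.\end{cases}\tag{1}$$

They obtain the first line by rescaling the theorem of [13]. Their optimal test switches between a $\chi^2$-test and a thresholding test. The analysis of the latter needs a central limit theorem and moment bounds adapted from [14].

We prove the rate directly. The upper bound rests on the identity

$$E(x+\xi)^4-3=6x^2+x^4,\qquad \xi\sim N(0,1).$$

The quadratic term detects energy on the coarse levels, and the quartic term detects large coefficients on the fine levels. Smoothness forces the remaining coefficients to have little energy. Thus no coefficients are thresholded, no tests are combined, and no normal approximation or Gaussian tail estimate is needed.

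Several ingredients are known. Tests based on sums of powers are treated by Ingster & Suslina [10, Section 3.1]. The closest idea is due to Kock & Preinerstorfer [11, Corollary 3.2], who show that the unweighted 4-norm test in $\mathbb R^d$ is consistent exactly when $\max(\|\theta\|_2^2,\|\theta\|_4^4)/\sqrt d\to\infty$. Decreasing weights are classical for sums of squares [7, 9], and the rescaling is taken from [2]. Our lower bound is Ingster's second-moment argument, with a block version of the sparse priors used in [3, 13]. The step we have not found in the literature is Lemma 4.2, which shows that the mean of a single weighted quartic statistic controls the energy on a Besov ball with no logarithmic loss.

Section 2 states the results and defines the tests. Section 3 contains some remarks, and the Appendix contains the proofs.

## 2. Local Testing by Fourth Powers

**2.1. The testing problem.** Let $1\le p,q\le\infty$. As in [2], assume that $sp>1$, and that $s>1/2$ if $p\ge2$. Together these conditions say exactly that $s'>1/2$.

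Fix an integer $r>s$, and let $\omega_r(f,t)_p$ be the $r$th modulus of smoothness of $f$ in $L_p(\Omega)$. The Besov seminorm and ball are

$$|f|_\Omega=\big\|t^{-s}\omega_r(f,t)_p\big\|_{L_q((0,\infty),\,dt/t)},\qquad B(M)=\{f:\|f\|_{L_p(\Omega)}+|f|_\Omega\le M\}.$$

We test $H_0\colon f=0$ on $\Omega$ against $H_1\colon f\in B(M),\ \gamma(f)\ge\gamma$. The error probabilities of a test $\phi$ are

$$\alpha(\phi)=P_0(\phi=1),\qquad \beta(\phi,\gamma)=\sup_{f\in B(M),\ \gamma(f)\ge\gamma}P_f(\phi=0).$$

Along a sequence of pairs $(\varepsilon,\Delta)$, we call $\gamma\to0$ a *minimax rate* if the following hold:

(i) $\inf_\phi[\alpha(\phi)+\beta(\phi,\gamma')]\to1$ whenever $\gamma'/\gamma\to0$;

(ii) for all $\alpha,\beta\in(0,1)$ there are a constant $C$ and tests $\phi$ with $\alpha(\phi)\le\alpha+o(1)$ and $\beta(\phi,C\gamma)\le\beta+o(1)$.

We allow every sequence with $\varepsilon\Delta^{-1/2}\to0$. This covers the monotone limits considered in [2].

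**2.2. The minimax rate.** Define

$$\sigma=s+\frac12-\frac1p,\qquad R=\frac{M\Delta^{\sigma}}{\varepsilon},\qquad N=\max(1,R)^{4/(4s''+1)},\qquad \gamma^*=\frac{\varepsilon^2}{\Delta}\sqrt N .\tag{2}$$

Here $R$ is the bound on the seminorm after rescaling to unit length and unit noise, and $N$ is the effective dimension. The parametric regime is the one in which $N$ stays bounded.

**Theorem 2.1.** *Let $1\le p,q\le\infty$, $s'>1/2$, $0<\Delta\le1$ and $0<\varepsilon\Delta^{-1/2}\le M$.*

(a) *There is $c_0=c_0(s,p,q)>0$ such that, for $0<c\le c_0$, every test $\phi$ satisfies*

$$\alpha(\phi)+\beta(\phi,c\gamma^*)\ge1-c.$$

(b) *For all $\alpha,\beta\in(0,1)$ there is $C=C(s,p,q,\alpha,\beta)$ such that the test $\phi^*$ in (5) below satisfies*

$$\alpha(\phi^*)\le\alpha,\qquad\beta(\phi^*,C\gamma^*)\le\beta.$$

**Corollary 2.1.** *Fix $M>0$ and let $\varepsilon\Delta^{-1/2}\to0$.*

(a) *For $p\le2$, the minimax rate over $B(M)$ is (1).*

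(b) *For $p>2$, (1) is the minimax rate over $B(M\Delta^{1/p-1/2})$. Over $B(M)$ it remains attainable, but the minimax rate is*

$$\max\Big\{\varepsilon^{8s/(4s+1)}\Delta^{-(2s+2/p)/(4s+1)},\ \varepsilon^2\Delta^{-1}\Big\}.\tag{3}$$

The distinction in (b) is necessary. In [2] the rescaled radius is taken to be $M\Delta^{s'}$. Its actual value is $M\Delta^\sigma$, both for the norm above and for the sequence norm in Section 2.3 of [2], and $\sigma=s'$ only when $p\le2$. For example, if $p>2$ and $\varepsilon=\Delta^\sigma\to0$, then (3) equals $\varepsilon^2/\Delta$, which is of smaller order than (1). So for $p>2$ the lower bound asserted in [2] fails for a ball of fixed radius. It holds under the normalization that makes the rescaled radius equal to $M\Delta^{s'}$.

**2.3. The nonadaptive test.** Let $e_1,e_2,\dots$ be a sufficiently regular orthonormal wavelet basis of $L_2[0,1]$, as constructed by Cohen *et al.* [5]. The first $n_0$ elements are the scaling functions, where $n_0\ge2$ is a power of two. Their span contains the polynomials of degree less than $r$. For $n=n_0,2n_0,4n_0,\dots$, *level $n$* consists of the $n$ wavelets with indices $n<i\le2n$.

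Write $\Omega=[t_0,t_0+\Delta]$ and $\psi_i(t)=\Delta^{-1/2}e_i((t-t_0)/\Delta)$. The normalized empirical coefficients are

$$Y_i=\frac1\varepsilon\int_\Omega\psi_i\,dY=\theta_i+\xi_i,\qquad \theta_i=\frac1\varepsilon\int_\Omega\psi_if ,$$

where the $\xi_i$ are independent $N(0,1)$ variables. By Parseval's identity,

$$\gamma(f)\ge c\gamma^*\iff\|\theta\|_2^2\ge c\sqrt N.\tag{4}$$

For real $D\ge1$ put $a_i=\min(1,D/i)$, and define

$$T_D=\sum_{i\ge1}a_i\,(Y_i^4-3),\qquad \phi^*=\mathbf 1\Big\{T_N>\sqrt{192N/\alpha}\Big\}.\tag{5}$$

The series converges almost surely by Lemma 4.1. The test uses only the data on $\Omega$.

**2.4. The adaptive test.** The unknown parameters enter (5) only through $N$, so it suffices to try all dyadic values of $D$. Let $\ell(x)=\log(e+\log x)$ and

$$\phi^a=\mathbf 1\Big\{T_D>\lambda\sqrt{D\,\ell(D)}\ \text{ for some }D\in\{1,2,4,\dots\}\Big\}.$$

**Theorem 2.2.** *For each $\alpha\in(0,1)$ there is $\lambda=\lambda(\alpha)$ with $\alpha(\phi^a)\le\alpha$. If the basis is regular enough for $s$ and the assumptions of Theorem 2.1 hold, then for each $\beta\in(0,1)$*

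$$\beta\big(\phi^a,\ C\gamma^*\ell(N)^{2s'/(4s''+1)}\big)\le\beta,$$

*where $C$ does not depend on $\varepsilon$, $\Delta$ or $M$.*

Since $N\le M^2\Delta/\varepsilon^2$, the extra factor is at most of order $(\log\log(\varepsilon^{-2}\Delta))^{2s'/(4s''+1)}$ for fixed $M$, and it is bounded in the parametric regime. Thus $\phi^a$ attains the adaptive rate in Theorem 2.3 of [2].

## 3. Concluding Remarks

The tests above replace the thresholding tests of [2], which we do not reanalyze. We have not tried to optimize constants. The critical value in (5) may be lowered to the exact $(1-\alpha)$-quantile of $T_N$ under $H_0$, which can only increase the power.

The series in (5) may also be cut off. By (8) below, the levels $n>R^2$ carry energy at most $K^2R^2\sum_{n>R^2}n^{-1}\le2K^2$, the sum being over dyadic $n$. Omitting them changes only the constant in Theorem 2.1(b).

## 4. Appendix

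**4.1. Besov balls in wavelet coordinates.** We use two standard facts from approximation theory. Let $g=\sum\theta_ie_i$, and let $\theta^{(n)}$ be its vector of coefficients on level $n$. The first fact is the wavelet characterization of Besov spaces (see [4, Chapter 3] or [8, Section 4.3]):

$$\|g\|_p+|g|_{[0,1]}\asymp\|(\theta_i)_{i\le n_0}\|_p+\big\|\big(n^\sigma\|\theta^{(n)}\|_p\big)_{n=n_0,2n_0,\dots}\big\|_{\ell_q}.$$

The second is Whitney's inequality [6, Chapter 6]: some polynomial $P$ of degree less than $r$ satisfies $\|g-P\|_p\le C_r\,\omega_r(g,1)_p$. Since $\omega_r$ is nondecreasing in $t$, this is at most a constant times $|g|_{[0,1]}$.

The sequence $\theta$ of Section 2.3 corresponds to $g(u)=\varepsilon^{-1}\Delta^{1/2}f(t_0+\Delta u)$. A change of variables gives

$$f\in B(M)\iff\Delta^s\|g\|_p+|g|_{[0,1]}\le R.$$

Hence there is $K=K(s,p,q)\ge1$ such that

$$f\in B(M)\ \Longrightarrow\ n^\sigma\|\theta^{(n)}\|_p\le KR\ \text{ on every level }n,\tag{6}$$

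$$\theta\text{ is supported on level }n\text{ and }n^\sigma\|\theta\|_p\le R/K\ \Longrightarrow\ f\in B(M).\tag{7}$$

For (6), apply the norm equivalence to $g-P$, which has the same seminorm and the same vectors $\theta^{(n)}$ as $g$. For (7), apply it to $g$ and use $\Delta\le1$.

From (6), with Hölder's inequality when $p>2$, we get

$$\|\theta^{(n)}\|_{p'}\le KRn^{-s'}\qquad\text{for }f\in B(M).\tag{8}$$

Finally, $s''+1/4=s'+1/(2p')$, so the definition of $N$ gives

$$(RN^{-s'})^{p'}\le\sqrt N.\tag{9}$$

**4.2. Proof of Theorem 2.1(b).** Put $m_i=6\theta_i^2+\theta_i^4$ and $\mu_D=\sum a_im_i$, which is finite for $\theta\in\ell_2$.

**Lemma 4.1.** *The series $T_D$ converges almost surely and in $L_2$, and*

$$E_fT_D=\mu_D,\qquad \operatorname{Var}_fT_D\le192D+168\mu_D+16\mu_D^{3/2}.$$

*If $\mu_D\ge A\sqrt D$ with $A\ge1$, then $P_f(T_D\le\mu_D/2)\le1504/\sqrt A$.*

*Proof.* The even moments $1,3,15,105$ of $\xi_i$ give $E_f(Y_i^4-3)=m_i$ and

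$$\operatorname{Var}_fY_i^4=96+384\theta_i^2+168\theta_i^4+16\theta_i^6\le96+168m_i+16m_i^{3/2}.$$

Multiply by $a_i^2$ and sum, using $a_i\le1$ and

$$\sum a_i^2\le\int_0^\infty\min(1,D/x)^2\,dx=2D,\qquad \sum(a_im_i)^{3/2}\le\mu_D^{3/2}.$$

This gives the variance bound. It also gives convergence, because the summands are independent with summable means and variances. By Chebyshev's inequality and $\mu_D\ge A\sqrt D\ge A$,

$$P_f(T_D\le\mu_D/2)\le4\Big(\frac{192}{A^2}+\frac{168}{A}+\frac{16}{\sqrt A}\Big)\le\frac{1504}{\sqrt A}.\qquad\square$$

**Lemma 4.2.** *There is $K_1=K_1(s,p,q)$ such that, for all $f\in B(M)$ and $D\ge1$,*

$$\|\theta\|_2^2\le n_0\,\mu_D+K_1(RD^{-s'})^{p'}.$$

*Proof.* For $0<a\le1$ and real $x$,

$$x^2\le ax^4+a^{-1/2}|x|^{p'}.\tag{10}$$

Indeed, the first term suffices if $|x|\ge a^{-1/2}$. Otherwise $|x|^{2-p'}\le a^{-1/2}$, because $0\le2-p'\le1$, and the second term suffices.

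On each level $n\ge D$, apply (10) with $x=\theta_i$ and $a=a_i\ge D/(2n)$. Every other index satisfies $i\le\max(n_0,2D)\le n_0D$, so that $\theta_i^2\le n_0a_i\theta_i^2$. Adding these bounds and using (8), we find

$$\|\theta\|_2^2\le n_0\mu_D+\sum_{n\ge D}\Big(\frac{2n}D\Big)^{1/2}(KRn^{-s'})^{p'}=n_0\mu_D+\sqrt2\,(KRD^{-s'})^{p'}\sum_{n\ge D}\Big(\frac Dn\Big)^{s'p'-1/2}.$$

Here $n$ runs over powers of two and $s'p'\ge s'>1/2$. The last sum is therefore at most $(1-2^{1/2-s'p'})^{-1}$. $\square$

Under $H_0$, the statistic $T_N$ has mean zero and variance at most $192N$. Chebyshev's inequality gives $\alpha(\phi^*)\le\alpha$.

Now take $A=\max\{2\sqrt{192/\alpha},\,(1504/\beta)^2\}$ and $C=n_0A+K_1$. If $f\in B(M)$ and $\gamma(f)\ge C\gamma^*$, then (4), (9) and Lemma 4.2 give $\mu_N\ge A\sqrt N$. The critical value in (5) is then at most $\mu_N/2$, and Lemma 4.1 gives $P_f(\phi^*=0)\le\beta$. $\square$

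**4.3. Proof of Theorem 2.1(a).** Let $0<c\le1$. It suffices to find a finitely supported prior on signals in $B(M)$, vanishing outside $\Omega$, such that two independent draws $\theta,\theta'$ satisfy

$$\|\theta\|_2^2=c\sqrt N,\qquad E\,e^{\langle\theta,\theta'\rangle}\le e^{c^2}.\tag{11}$$

Indeed, the likelihood ratio $L$ of the mixture with respect to $P_0$ is the prior average of $\exp(\sum\theta_iY_i-\|\theta\|_2^2/2)$, so $E_0L^2=Ee^{\langle\theta,\theta'\rangle}$. By (4) and the Cauchy–Schwarz inequality, every test then satisfies

$$\alpha(\phi)+\beta(\phi,c\gamma^*)\ge1-\tfrac12E_0|L-1|\ge1-\tfrac12\sqrt{e^{c^2}-1}\ge1-c.$$

Suppose first that $R\le1$, so that $N=1$. Take the two constants $f=\pm\sqrt c\,\varepsilon\Delta^{-1/2}$ on $\Omega$, with equal probabilities. They lie in $B(M)$ because their seminorm is zero and $\varepsilon\Delta^{-1/2}\le M$. Also $\|\theta\|_2^2=c$ and $Ee^{\langle\theta,\theta'\rangle}=\cosh c\le e^{c^2}$.

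Suppose now that $R>1$, so that $R=N^{s''+1/4}$. Let $n$ be the power of four in $[n_0N,4n_0N)$. Put $k=n$ if $p\ge2$, and $k=\sqrt n$ if $p<2$. Split level $n$ into $k$ blocks of equal size. Independently in each block, choose one index uniformly and give it the value $\pm h$ with a fair sign, where $h^2=c\sqrt N/k\le1$. Set all other coefficients to zero. Then $\|\theta\|_2^2=c\sqrt N$.

Two draws choose the same index in a given block with probability $k/n$. Since $\cosh x-1\le x^2$ on $[0,1]$,

$$Ee^{\langle\theta,\theta'\rangle}=\Big(1+\frac kn\big(\cosh(h^2)-1\big)\Big)^k\le e^{k^2h^4/n}=e^{c^2N/n}\le e^{c^2}.$$

This proves (11). It remains to check that the signals lie in $B(M)$. For either choice of $k$,

$$n^\sigma\|\theta\|_p=\sqrt c\,N^{1/4}n^\sigma k^{1/p-1/2}\le\sqrt c\,n^{s''+1/4}\le\sqrt c\,(4n_0)^{s''+1/4}R.$$

By (7), they lie in $B(M)$ whenever $c\le c_0=K^{-2}(4n_0)^{-2s''-1/2}$. $\square$

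**4.4. Proof of Corollary 2.1.** The constants in Theorem 2.1 do not depend on $\varepsilon$, $\Delta$ or the radius. Hence $\gamma^*$ satisfies (i) and (ii), even when the radius varies, provided it stays at least $M$.

The radius $M\Delta^{s'-\sigma}$ equals $M$ for $p\le2$ and $M\Delta^{1/p-1/2}\ge M$ for $p>2$. For this radius $R=M\Delta^{s'}/\varepsilon$, so

$$\gamma^*\asymp\varepsilon^2\Delta^{-1}\max\big\{1,(\varepsilon\Delta^{-s'})^{-2/(4s''+1)}\big\}.$$

This is of the order (1), because $2s'-(4s''+1)=-(2s+1)$. It tends to zero, since $\varepsilon\Delta^{-s'}\ge\varepsilon\Delta^{-1/2}\to0$ and $2/(4s''+1)<2$.

For $p>2$ and radius $M$, the exponent $s'$ is replaced by $\sigma>s'$, which can only decrease $\gamma^*$. Now $s''=s$ and $2\sigma-(4s+1)=-(2s+2/p)$, which gives (3). $\square$

**4.5. Proof of Theorem 2.2.** We use the Berry–Esseen inequality. For independent centered $X_i$ with total variance $v$, the distribution function of $v^{-1/2}\sum X_i$ is within $v^{-3/2}\sum E|X_i|^3$ of the standard normal one. The inequality passes to $L_2$-convergent series by taking limits.

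Let $D=2^j$. Under $H_0$ the variance of $T_D$ lies in $[96D,192D]$, and $\sum a_i^3\le2D$. Hence, with an absolute constant $C_1$,

$$P_0\big(T_D>\lambda\sqrt{D\ell(D)}\big)\le(e+j\log2)^{-\lambda^2/384}+C_12^{-j/2}.$$

For $\lambda=20$ the right side is summable in $j$. Each probability on the left decreases to zero as $\lambda\to\infty$. By dominated convergence, their sum is at most $\alpha$ for some $\lambda=\lambda(\alpha)$.

For the power, put

$$\kappa=\frac{2s'}{4s''+1}=\frac{s'p'}{2s'p'+1},\qquad H=\sqrt N\,\ell(N)^\kappa,\qquad D_0=N\ell(N)^{2\kappa-1}.$$

Since $1\le\ell(N)\le N$, we have $1\le D_0\le N$. Let $D$ be the power of two in $[D_0,2D_0)$. Then $\ell(D)\le2\ell(N)$, and with (9) we get

$$\sqrt{D\ell(D)}\le2H,\qquad (RD^{-s'})^{p'}\le\sqrt N\,(N/D_0)^{s'p'}=H.$$

Take $A=\max\{2\lambda,(1504/\beta)^2\}$ and $C=2n_0A+K_1$. If $f\in B(M)$ and $\gamma(f)\ge C\gamma^*\ell(N)^\kappa$, then $\|\theta\|_2^2\ge CH$. Lemma 4.2 gives $\mu_D\ge A\sqrt{D\ell(D)}$, and Lemma 4.1 gives $P_f(\phi^a=0)\le P_f(T_D\le\mu_D/2)\le\beta$. $\square$
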